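# A short proof of the oracle inequality for conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2010) showed that a blockwise-shrinkage estimator of a conditional density matches an oracle that knows the conditional and design densities. This article gives a simpler, self-contained proof. On each block the estimator is compared, for every sample, with the best multiplier chosen in hindsight, so the risk of the oracle is never calculated. Fixed and random designs are handled together by one quadrature bound. The argument gives a stronger benchmark and a smaller remainder. It uses weaker forms of two restrictions on blocks and thresholds that occur in the original proof, and examples show that neither restriction can be omitted.

**Keywords** Blockwise shrinkage · Fixed and random design · MISE · Quadrature

## 1 Introduction

Consider independent pairs $(Y_l,X_l)$, $l=1,\dots,n$, in which the response has conditional density $f(y|x)$ given the predictor $x\in[0,1]$. Under the random design, the predictors are a sample from a density $p$. Under the fixed design they are, in some order, the quantiles of $p$ of levels $l/(n+1)$. The aim is to estimate $f$ under the Mean Integrated Squared Error (MISE) without knowing $p$, the type of design, or the smoothness of $f$.

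The main result of Efromovich (2010), cited below as E10, is an oracle inequality for this problem (Theorem 2 there); see also Efromovich (2007, Sects. 5–6). Its proof calculates the oracle's risk by expanding the reciprocal of a design density estimate, separately for each design. It then bounds the distance between estimated and ideal shrinkage coefficients, referring to Efromovich (1985) for a sixth-moment calculation and two further inequalities. Efromovich (2008) follows the same plan for univariate densities, using exponential inequalities for U-statistics. For the related blockwise Stein rule see Cavalier and Tsybakov (2001) and Rigollet (2006).

Two observations shorten the proof. First, the best multiplier of a block is an orthogonal projection, and the excess loss over it has an elementary deterministic bound. The underlying geometry goes back to Stein and is explained in Brown and Zhao (2012). The smallest realized loss is also a familiar benchmark; see Li (1987).

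Second, weighting by the reciprocal of a series estimate of $p$ gives a very accurate quadrature rule. We can therefore condition on the predictors and need not expand that reciprocal. Delyon and Portier (2016) studied this phenomenon for kernel estimates. The remaining moment bound follows from the usual martingale decomposition of a squared norm, as in Hall (1984).

Section 2 introduces the oracles and assumptions, Sect. 3 states the results, and Sect. 4 contains the proofs.

We finish with notation, which follows E10. Set $\varphi_0:=1$, $\varphi_j(x):=2^{1/2}\cos(\pi jx)$, $\lambda:=\ln\ln(n+3)$, $J:=\lfloor n^{1/3}\rfloor$ and $P_ng:=n^{-1}\sum_lg(X_l)$. The indicator is $I(\cdot)$, the Lebesgue norm of a function is $\|g\|_q$, and $\|W\|_{(q)}:=(E|W|^q)^{1/q}$ for a random variable. An unbounded array $0=b_1<b_2<\cdots$ and positive thresholds $t_k$ are given. Further,
$$b_1':=0,\qquad b_2':=1+\lfloor\ln^{3/4}(n+3)\rfloor,\qquad b'_{s+1}:=b'_s+\lfloor b_2'(1+1/\lambda)^{s-2}\rfloor\quad(s\ge2),$$
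and $t_{k\tau}:=1/[2\ln\ln((k+3)(\tau+3))]$. The cutoffs $K$ and $T$ are the smallest integers with $b_{K+1}>\max(b_3,n^{1/3}\lambda)$ and $b'_{T+1}>\max(b_3',n^{1/4}\lambda)$. The univariate and bivariate blocks are
$$B_k:=[b_k,b_{k+1})\times\{0\},\qquad B_{k\tau}:=[b_k',b'_{k+1})\times\{b'_\tau+1,\dots,b'_{\tau+1}\},$$
where $k\le K$ and $k,\tau\le T$, respectively. A generic block is $B=U\times N$, where the interval $U$ has length $\alpha$ and $N$ has $\rho$ elements. Its length is $L:=\alpha\rho$ and its threshold is $t$. Block subscripts are dropped when no confusion can arise.

## 2 Blockwise oracles for a conditional density

Put
$$h(u|x):=\int e^{iuy}f(y|x)\,dy,\qquad h_r(u):=\int_0^1h(u|x)\varphi_r(x)\,dx.$$
The estimates of $p$ and $h_r$ are
$$\tilde p:=\sum_{j=0}^J(P_n\varphi_j)\varphi_j,\qquad \hat p:=\max(1/\lambda,\tilde p),\qquad \hat h_r(u):=\frac1n\sum_{l=1}^n\frac{e^{iuY_l}\varphi_r(X_l)}{\hat p(X_l)}.$$

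Square-integrable complex functions on a block form a real Hilbert space, with $\langle g,g^\circ\rangle:=\sum_{r\in N}\int_U\mathrm{Re}\{g_r(u)\overline{g^\circ_r(u)}\}\,du$ and norm $\|\cdot\|$. Let $z=z_B$ and $\theta=\theta_B$ be the restrictions of $\hat h_r(u)$ and $h_r(u)$ to $B$. For real multipliers $\gamma=(\gamma_B)$ define
$$f_\gamma(y|x):=\pi^{-1}\sum_B\gamma_B\sum_{r\in N}\int_U\mathrm{Re}\{\hat h_r(u)e^{-iuy}\}\,du\;\varphi_r(x).$$
By Plancherel's identity,
$$\mathrm{ISE}(f_\gamma):=\int_0^1\!\!\int(f_\gamma-f)^2\,dy\,dx=\pi^{-1}\sum_B\|\gamma_Bz_B-\theta_B\|^2+(\text{a term free of }\gamma).\tag{1}$$

The oracle of E10 is $\tilde f^*:=f_\mu$, where
$$\mu_B:=\frac{\|\theta\|^2}{\|\theta\|^2+Ld/n},\qquad d:=\int_0^1p^{-1}(x)\,dx .$$
Our benchmark is the smaller quantity $\min_\gamma\mathrm{ISE}(f_\gamma)$.

The first two assumptions are those of E10.

**Assumption 1** For every $x\in[0,1]$, $f(y|x)=\sum_{r\ge0}\varphi_r(x)(2\pi)^{-1}\int h_r(u)e^{-iuy}\,du$, and
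$$\sum_{r\ge0}\pi^{-1}\int_0^\infty[u^2+(\pi r)^2]\,|h_r(u)|^2\,du\le Q<\infty.$$

**Assumption 2** On $[0,1]$ the density $p$ has a positive lower bound and a bounded derivative.

**Assumption 3** For a constant $A$, we have $b_{K+1}\le An$ and $t_k\le A$ for $k\le K$.

Assumption 3 is not displayed in Theorem 2 of E10, but the proof there uses more. It requires $L\le n^{1/2}\ln\ln n$ in its Lemma 5, and it chooses $\nu=t^{1/2}$ with $\nu\in(0,1)$. Assumption 3 also follows from condition (46) of E10, under which the estimator is shown to be minimax.

From now on, positive constants $C$ and $n_0$, and those implied by $O(\cdot)$, depend only on $Q$, $A$, $\min p$ and $\sup|p'|$.

## 3 Data-driven estimator and two oracle inequalities

Set $\tilde d:=\int_0^1\hat p^{-1}(x)\,dx$ and $v:=L\tilde d/n$. The estimator (43) of E10 is $\tilde f:=f_{\tilde\mu}$, where
$$\tilde\mu_B:=\big(1-v/\|z\|^2\big)\,I\big(\|z\|^2>(1+t)v\big).$$

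**Theorem 1** *Let Assumptions 1–3 hold. For both designs and every $n$,*
$$E\,\mathrm{ISE}(\tilde f)\le E\min_\gamma\mathrm{ISE}(f_\gamma)+\frac Cn\sum_B\Big[L_B\mu_B\big(t_B+L_B^{-1/2}\big)+L_B^{-2}t_B^{-4}\Big].\tag{2}$$

The inequality of E10 involves adjusted lengths $L^*_{k\tau}\in(0,\infty]$. For $B_{k\tau}=U\times N$ they are given by
$$\frac1{L^*_{k\tau}}:=\frac1{L_{k\tau}}\sum_{r\in N}\int_U\bigg[\Big|\int_0^1\frac{\varphi_{2r}(x)}{p(x)}\,dx\Big|+\int_0^1|h(u|x)|^2\,dx\bigg]du .$$

**Theorem 2** (Oracle inequality of E10) *Let Assumptions 1–3 hold. For both designs and every $n$, $E\,\mathrm{ISE}(\tilde f)\le E\,\mathrm{ISE}(\tilde f^*)+\delta_n$, where*
$$\begin{aligned}\delta_n\le\frac{C_1}n\bigg\{&\sum_{k=1}^K\Big[L_k\mu_k\big(t_k^{1/2}+L_k^{-1/2}t_k^{-3/2}\big)+L_k^{-2}t_k^{-5}\Big]\\+&\sum_{k,\tau=1}^T\Big[L_{k\tau}\mu_{k\tau}\big(t_{k\tau}^{1/2}+(L^*_{k\tau})^{-1/2}t_{k\tau}^{-3/2}\big)+(L^*_{k\tau})^{-2}t_{k\tau}^{-5}\Big]\bigg\}.\end{aligned}\tag{3}$$
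*The constant $C_1$ depends only on $Q$, $A$, $\min p$, $\sup|p'|$ and the given length $L_1$.*

In particular, the constant is uniform in $n$ and over the Sobolev class, as the minimax applications in E10 require. The next result is not used in proving the theorems. It explains why Assumption 3 has been made explicit.

**Proposition 1** *If either condition of Assumption 3 is omitted, then there are $f$, $p$ and arrays $(b_k)$, $(t_k)$ for which the conclusion of Theorem 2 fails for every constant $C_1$ independent of $n$.*

## 4 Proofs

Besides elementary Fourier analysis, we use the following classical inequalities.

* Hoeffding (1963): the average of $n$ independent variables with values in $[-2^{1/2},2^{1/2}]$ differs from its mean by more than $x$ with probability at most $2e^{-nx^2/4}$.
* Burkholder (1973): martingale differences satisfy $\|\sum M_l\|_{(6)}^2\le C\|\sum M_l^2\|_{(3)}\le C\sum\|M_l\|_{(6)}^2$.
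* Rosenthal (1970): independent centered variables with $|W_m|\le c$ satisfy $E(\sum W_m)^6\le C[(\sum EW_m^2)^3+c^6]$.
* Hausdorff–Young and Young: $\|g\|_4\le C\|\mathcal Fg\|_{4/3}$ for the Fourier transform $\mathcal F$, and $\|g_1*g_2\|_4\le\|g_1\|_1\|g_2\|_4$.

The side lengths $\alpha_s:=b'_{s+1}-b'_s$ satisfy $\alpha_s\ge b_2'(1+1/\lambda)^{s-2}/2$ and $\alpha_{s+1}\le C\alpha_s$. Together with the definitions, this gives
$$\alpha_s\ge\ln^{3/4}(n+3),\quad\sum_s\alpha_s^{-2}\le\frac{C\lambda}{\ln^{3/2}(n+3)},\quad T\le b'_{T+1}\le Cn^{1/4}\lambda,\quad\frac1{C\lambda}\le t_{k\tau}\le1\tag{4}$$
for $k,\tau\le T$. Hence $\sum_BL_B\le Cn$, and for $n\ge n_0$ every index $r$ in a block is at most $J/4$.

**Proof of Theorem 1** By (1), it suffices to bound the expectations of the regrets
$$R_B:=\|\tilde\mu z-\theta\|^2-\min_{\gamma\in\mathbb R}\|\gamma z-\theta\|^2.$$
We start with a deterministic inequality. Write $\theta=\|\theta\|e$ with a unit vector $e$, and set
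$$a:=v^{-1/2}\|\theta\|,\qquad\eta:=v^{-1/2}\langle e,z-\theta\rangle,\qquad D:=v^{-1}\|z-\theta\|^2-1.$$

**Lemma 1** *For all $z,\theta$ and all $v,t>0$,*
$$R_B/v\le10\min(1,a^2)\,(t+|D|+\eta^2)+2D^2I(D>t/2).$$

*Proof of Lemma 1* Rescale so that $v=1$. The case $z=0$ is trivial. Otherwise put $S:=\|z\|^2$, $y:=\langle e,z\rangle=a+\eta$ and $w:=S-y^2=1+D-\eta^2\ge0$. Projecting $\theta$ on the line spanned by $z$ gives
$$R_B=(\tilde\mu S-ay)^2/S.$$

Suppose that $S\le1+t$, so that $R_B=a^2y^2/S$. Put $q:=1+t-w\le t+|D|+\eta^2$. Then $y^2\le q$ and $y^2/S=1-w/S\le1-w/(1+t)\le q$. Hence $R_B\le a^2q$, and also $R_B\le a^2\le2q+2\eta^2$. These two bounds cover $a<1$ and $a\ge1$.

Suppose that $S>1+t$. Then
$$R_B=(y\eta+w-1)^2/S=(D+a\eta)^2/S.$$
Since $y^2\le S$ and $|w-1|\le S$, the first form is at most $2\eta^2+2|w-1|\le4\eta^2+2|D|$. This covers $a\ge1$. The second form is at most $2D^2+2a^2\eta^2$, which covers $a<1$ with $D>t/2$.

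If $D\le t/2$, then $S=1+D+a^2+2a\eta>1+t$ gives $|D|\le t-D<a^2+2a\eta$. Therefore $D^2\le a^2|D|+2a^2\eta^2+D^2/2$, and so $R_B\le a^2(4|D|+10\eta^2)$. ∎

The next lemma is the only place where the type of design matters. Put $\varepsilon:=n^{-2/3}\ln n$, $\pi_j:=\int_0^1p\varphi_j$ and $c_j:=P_n\varphi_j-\pi_j$. Call the predictors *regular* if
$$\sum_{j\ge1}c_j^2/\max(j,J)^2\le3\varepsilon^2.\tag{5}$$
Define the quadrature error $\sigma(g):=P_ng-\int_0^1g\tilde p$. By the definition of $\tilde p$, it vanishes on cosine polynomials of degree at most $J$.

**Lemma 2** *Let $n\ge n_0$. Under either design the predictors are regular with probability at least $1-n^{-4}$. For regular predictors, $\hat p=\tilde p$, $C^{-1}\le\tilde p\le C$ and $\|\tilde p'\|_2\le C\ln n$. Moreover, for every absolutely continuous $g$,*
$$|\sigma(g\varphi_r)|\le C\varepsilon\|g'\|_2,\qquad0\le r\le J/2.\tag{6}$$

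*Proof of Lemma 2* Under the fixed design, the empirical distribution function $F_n$ differs from the distribution function $F$ of $p$ by at most $1/n$. Integration by parts and Bessel's inequality give $\sum_jc_j^2/(\pi j)^2\le\|F_n-F\|_2^2\le n^{-2}$, which implies (5).

Under the random design, Hoeffding's inequality gives $\max_{j\le n^2}|c_j|\le n^{-1/2}\ln n$ outside an event of probability at most $2n^2e^{-(\ln n)^2/4}\le n^{-4}$. Since always $c_j^2\le8$, the sum in (5) is then at most $2(nJ)^{-1}\ln^2n+8n^{-2}\le3\varepsilon^2$.

Now assume (5). We have $\sum_{j\le J}c_j^2\le3J^2\varepsilon^2$ and $\sum_j(\pi j)^2\pi_j^2\le\|p'\|_2^2$. Thus
$$\|\tilde p-p\|_\infty\le C(J^{3/2}\varepsilon+J^{-1/2})\to0,\qquad\|\tilde p'\|_2\le\|p'\|_2+CJ^2\varepsilon\le C\ln n.$$
This proves the assertions about $\tilde p$ and $\hat p$.

For $j>J$ we have $\sigma(\varphi_j)=\pi_j+c_j$, so $\sum_{j>J}\sigma(\varphi_j)^2/j^2\le C\varepsilon^2$. If $\|g'\|_2<\infty$, then the series $g=\sum_sg_s\varphi_s$ converges uniformly, and the product formula for cosines gives
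$$|\sigma(g\varphi_r)|\le\sum_s|g_s|\big(|\sigma(\varphi_{s+r})|+|\sigma(\varphi_{|s-r|})|\big).$$
Only indices $j=s\pm r>J$ contribute, and for these $s\ge j/2$. Now (6) follows from the Cauchy–Schwarz inequality and $\sum_s(\pi s)^2|g_s|^2\le\|g'\|_2^2$. ∎

Until the last paragraph of this proof, let $n\ge n_0$, fix regular predictors, and take expectations over the responses only. Then $v$ is nonrandom and $C^{-1}\le\tilde d\le C$. Split $z-\theta=\beta+\zeta$, where $\beta:=Ez-\theta$ and $\zeta:=z-Ez$.

**Lemma 3** *For every block,*
$$\|\beta\|^2\le C/n,\qquad E\|\zeta\|^2\le CL/n,\tag{7}$$
$$\big|v^{-1}E\|\zeta\|^2-1\big|\le t/4+CL^{-1/2}\quad\text{if }L\ge1,\tag{8}$$
$$\big\|\,\|\zeta\|^2-E\|\zeta\|^2\big\|_{(6)}+E\langle e,\zeta\rangle^2\le CL^{1/2}/n.\tag{9}$$

*Proof of Lemma 3* Put $H^2(u):=\sum_s(1+u^2+s^2)|h_s(u)|^2$. Assumption 1 and $\sum_s|h_s(u)|^2\le1$ give $\int H^2\le C$. For each $x$ and almost all $u$ we have $h(u|x)=\sum_sh_s(u)\varphi_s(x)$, so
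$$|h(u|x)|^2\le2H^2(u)\sum_s(1+u^2+s^2)^{-1}\le CH^2(u)/(1+|u|).$$
By the Hausdorff–Young and Hölder inequalities it follows that, uniformly in $x$,
$$\int(1+|u|)|h(u|x)|^2\,du\le C,\qquad\|f(\cdot|x)\|_4\le C\|h(\cdot|x)\|_{4/3}\le C.\tag{10}$$

*Verification of (7).* We have $\beta_r(u)=\sigma(g\varphi_r)$ with $g=h(u|\cdot)/\tilde p$, and $\|g'\|_2\le CH(u)\ln n$. By (6) and (4),
$$\|\beta\|^2\le C\rho\,\varepsilon^2\ln^2n\le C\lambda n^{-13/12}\ln^4n\le C/n.$$
Write $z=\sum_lV_l$ with the independent vectors $V_l(u,r):=e^{iuY_l}\varphi_r(X_l)/(n\tilde p(X_l))$, and put $\zeta_l:=V_l-EV_l$. The bound $\|V_l\|^2+\|\zeta_l\|^2\le CL/n^2$ completes (7).

*Verification of (8).* By (10), $\|EV_l\|^2\le C\rho/n^2$. Use $\varphi_r^2=1+2^{-1/2}\varphi_{2r}I(r>0)$, and apply (6) to $g=\tilde p^{-2}$:
$$\begin{aligned}\frac nLE\|\zeta\|^2&=\frac1\rho\sum_{r\in N}P_n(\varphi_r^2\tilde p^{-2})+O(\alpha^{-1})\\&=\tilde d+\frac{2^{-1/2}}\rho\sum_{r\in N,\,r>0}\int_0^1\frac{\varphi_{2r}}{\tilde p}+O(\varepsilon\ln n+\alpha^{-1}).\end{aligned}$$
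For a univariate block the last sum is empty, and the error is $O(L^{-1/2})$ because $1\le\alpha=L\le An$. For a bivariate block the middle term is $O(\rho^{-1/2})$ by Bessel's inequality. By (4), the whole deviation from $\tilde d$ is then $O(\ln^{-3/8}n)$, which is at most $\tilde dt/4$ for $n\ge n_0$.

*Verification of (9).* Let primes mark an independent copy of the responses. Both terms in (9) are controlled by
$$\Gamma_l:=\sum_{m=1}^nE\{\langle V_l,V_m'\rangle^2\mid Y_l\}\le Cn^{-4}\sum_{m=1}^n\Phi_l^2(X_m)\,(\kappa^2*f_m)(Y_l).$$
Here $\Phi_l:=\sum_{r\in N}\varphi_r(X_l)\varphi_r$, $\kappa(y):=\int_U\cos(uy)\,du$ and $f_m:=f(\cdot|X_m)$.

The cosine polynomial $\Phi_l^2$ has degree at most $J$, so $\sum_m\Phi_l^2(X_m)=n\int_0^1\Phi_l^2\tilde p\le Cn\rho$. Also $\|\kappa^2\|_1=\pi\alpha$ by Plancherel's identity. The Hölder and Young inequalities and (10) then give
$$E[(\kappa^2*f_m)(Y_l)]^3\le\|\kappa^2*f_m\|_4^3\,\|f_l\|_4\le C\alpha^3.$$
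By Minkowski's inequality,
$$\|\Gamma_l\|_{(3)}\le CL/n^3.\tag{11}$$

The operator norm of the covariance of $\zeta$ is at most its Hilbert–Schmidt norm, and centering does not increase second moments. Hence
$$\big(E\langle e,\zeta\rangle^2\big)^2\le E\langle\zeta,\zeta'\rangle^2=\sum_{l,m}E\langle\zeta_l,\zeta_m'\rangle^2\le\sum_lE\Gamma_l\le CL/n^2.$$

Finally, $\|\zeta\|^2-E\|\zeta\|^2$ is the sum of the martingale differences
$$M_l:=\|\zeta_l\|^2-E\|\zeta_l\|^2+2\langle\zeta_l,S_l\rangle,\qquad S_l:=\sum_{m<l}\zeta_m.$$
Jensen's inequality gives $\|\langle\zeta_l,S_l\rangle\|_{(6)}\le2\|\langle V_l,S_l\rangle\|_{(6)}$. Given $Y_l$, the variable $\langle V_l,S_l\rangle$ is a sum of independent centered terms bounded by $CL/n^2$, with total variance at most $\Gamma_l$. Rosenthal's inequality, (11) and $L\le Cn$ yield
$$\|M_l\|_{(6)}^2\le C(L/n^3+L^2/n^4)\le CL/n^3.$$
Burkholder's inequality completes (9). ∎

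We now combine Lemmas 1 and 3. Let $L\ge1$. Expanding $\|\beta+\zeta\|^2$ and using $|\langle\beta,\zeta\rangle|\le\|\beta\|\|\zeta\|$, we obtain from (7)–(9) a variable $Z\ge0$ such that
$$|D|\le t/4+Z,\qquad\|Z\|_{(6)}\le CL^{-1/2},\qquad E\eta^2\le CL^{-1/2}.$$
If $D>t/2$, then $Z>t/4$ and $D\le2Z$. Thus $D^2I(D>t/2)\le CZ^6/t^4$. Since $\min(1,a^2)\le C\mu$ and $v\le CL/n$, Lemma 1 gives
$$ER_B\le Cn^{-1}\big[L\mu(t+L^{-1/2})+L^{-2}t^{-4}\big].\tag{12}$$
For $L<1$, note that $(1-\tilde\mu)^2\|z\|^2\le(1+t)v$. Then $ER_B\le2E\|z-\theta\|^2+2(1+t)v\le C/n$ by (7), and (12) holds because $t\le A$.

It remains to consider irregular predictors and $n<n_0$. Always $|\hat h_r|\le2^{1/2}\lambda$ and $|h_r|\le1$, so $\sum_BR_B\le C\lambda^2\sum_BL_B\le Cn^2$. In both cases the contribution to the expected regret is therefore at most $Cn^{-2}$. This is at most $Cn^{-1}L_{11}^{-2}t_{11}^{-4}$, a term already present in (2). Summing (12) over the blocks proves Theorem 1. ∎

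**Proof of Theorem 2** Since $\min_\gamma\mathrm{ISE}(f_\gamma)\le\mathrm{ISE}(\tilde f^*)$, we only compare the remainders in (2) and (3). For univariate blocks the comparison holds term by term, because $t_k\le A$. For bivariate blocks, (4) gives $t_{k\tau}+L_{k\tau}^{-1/2}\le Ct_{k\tau}^{1/2}$ and
$$\sum_{k,\tau=1}^TL_{k\tau}^{-2}t_{k\tau}^{-4}\le C\lambda^4\Big(\sum_s\alpha_s^{-2}\Big)^2\le\frac{C\lambda^6}{\ln^3(n+3)}\le\frac{CL_1^2}{\ln^{3/2}(n+3)}\;L_1^{-2}t_1^{-5}.$$
The right side is absorbed by the first univariate term of (3), which proves Theorem 2. The constant also stays bounded for the $n$-dependent choice $b_k=b_k'$ in the actuarial example of E10. ∎

**Proof of Proposition 1** In both examples $p\equiv1$ and $f(y|x)$ is the standard Cauchy density. Thus $h_0(u)=e^{-|u|}$ and $\mu_{k\tau}=0$.

*Unbounded thresholds.* Take the fixed design, $b_k=k-1$ and $t_k=k^4$. Then $\|\theta_k\|^2$ is proportional to $e^{-2k}$. The bound (7) does not involve thresholds, and it gives $E\|z_k-\theta_k\|^2\le C/n$. Hence $E\|\mu_kz_k-\theta_k\|^2\le C\mu_k/n$, and the oracle's MISE is $O(n^{-1}\ln n)$. Since $L^*_{k\tau}\ge1$ and $T=O(\lambda\ln n)$, the expression in braces in (3) is $O(\ln^3n)$.

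Let $k$ be the first index with $n\|\theta_k\|^2\le k^4/4$. Then $k$ is of order $\ln n$, and $n\|\theta_k\|^2$ is of order $\ln^4n$. Jensen's inequality gives $\tilde d\ge1$ for large $n$, so $\tilde\mu_k=0$ whenever $n\|z_k-\theta_k\|^2\le k^4/4$. By Markov's inequality this event has probability tending to one. The MISE of $\tilde f$ is therefore at least of order $n^{-1}\ln^4n$.

*Long blocks.* Take the random design and $t_k=1$. Given $b_1,\dots,b_k$ with $k\ge3$, choose $n$ divisible by 10 with $\lambda\ge40$ and $n^{1/3}\lambda\ge b_k$. Put $x_0:=3/(2J+1)$. If nine tenths of the predictors equal $0$ and the rest equal $x_0$, the formula for the Dirichlet kernel gives
$$\tilde p(x_0)\le-\frac{0.9}{\sin(\pi x_0/2)}+0.1(2J+1)<0.$$
By continuity, with positive probability $\hat p=1/\lambda$ at a tenth of the predictors. On that event $P_n\hat p^{-2}\ge\lambda^2/10\ge4\tilde d$.

Now let $b_{k+1}\to\infty$ with $n$ fixed, so that $K=k$. The responses are almost surely distinct, so $n\|z_k\|^2/L_k\to P_n\hat p^{-2}$. On the above event $\liminf\tilde\mu_k\ge3/4$ and the loss tends to infinity. By Fatou's lemma, so does the MISE of $\tilde f$.

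The oracle's MISE and the braces in (3) remain bounded, because $L_k\mu_k\le n\|h_0\|_2^2$ and $\|z_k\|^2\le\lambda^2L_k$. We can thus choose $b_{k+1}$ so that the inequality fails with $C_1=k$. Repeating this for $k=3,4,\dots$ defines the required array. ∎
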